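# A sharp threshold for selecting the number of mixture components by random discretization

Claude

*Autonomous unpublished manuscript*

Random discretization is a simple way to explore a mixture posterior. It also yields an estimate of the number of components, namely the order of the best of $n$ random base points. We determine the error of this estimate for $N$ observations from a univariate normal mixture with a common unknown variance, whose true order $r$ is below the largest order considered. The base points are drawn uniformly, independently of the data, from a fixed compact cover with the true parameter in its interior. Let $\delta=1/4$ if $r\ge2$ and $\delta=1/6$ if $r=1$. Although no penalty is used, the estimate is consistent if and only if $n\to\infty$ and $n=o(N^{r+\delta})$. We give an exact asymptotic formula for its error probability. No choice of $n$ makes this probability of smaller order than $N^{-\delta}$, and we identify the best constant. Beyond the threshold, the maximum likelihood version is wrong with probability tending to one. The same failure occurs for every adaptive choice of base points that reproduces the posterior distribution of the likelihood in the model with $r+1$ components.

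**Key words:** Direct Monte Carlo sampling, finite mixture distribution, order estimation, random search, singular model.

## 1 Introduction

Choosing the number of components is a basic problem in mixture analysis. The candidate models are nested, so the likelihood always attains its maximum in the largest one. Consistent likelihood methods therefore use a penalty (Keribin 2000, Nguyen and Nguyen 2025). For location mixtures, Gassiat and van Handel (2013) showed that the smallest penalty giving strong consistency has order $\log\log N$.

Wang and Fu (2007) analyzed normal mixtures with the discretization method of Fu and Wang (2002), which was developed further by Wang and Lee (2014). The method evaluates the posterior at $n$ random base points and resamples them. The best base point serves as an approximate posterior mode or maximum likelihood estimate. In both of their data analyses, Wang and Fu allowed four components, and the approximate maximum likelihood estimate had three. For their simulated data this was the true number. Accurate maximization cannot explain this success, and their convergence theorem, which concerns a fixed density as $n\to\infty$, does not address it.

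In this paper we show that the incompleteness of the search acts as a penalty, and we determine how far this can be exploited. We work with their common-variance model, a fixed compact cover and a true order $r<K_{max}$. For $n\to\infty$ with $n=O(N^{r+\delta})$, the probability of selecting a wrong order is of exact order

$$n^{-\delta/r}+nN^{-r-\delta}.$$

Additional base points thus help until $n$ is of order $N^r$, and do harm afterwards. We also show that a consistent approximate mode is incompatible with an accurate posterior computation in the next larger model.

Several ingredients have precedents. Extreme value limits for random search go back at least to de Haan (1981). Wallace (2005) considered choosing an estimate from a list of prior draws, with a charge for code length. Chiang et al (2023) showed empirically that random guessing of parameters can regularize neural networks. The role of the volume of nearly true parameters is central to Watanabe (2009); for mixtures, see Chambaz and Rousseau (2008), Aoyagi (2010), Rousseau and Mengersen (2011) and Drton and Plummer (2017). The exponents $1/4$ and $1/6$ reflect degeneracies studied by Chen (1995) and Chen and Chen (2003). These mixture results concern exact maxima or exact integrals. We know of no earlier consistency threshold, error rate or limit law for the order selected by a random search.

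Section 2 defines the model and the estimate. Section 3 gives the error probability and two examples. Section 4 treats posterior accuracy and adaptive procedures, and Section 5 contains conclusions. All proofs are in the Appendix.

## 2 Mixture Model and Approximate Mode

For $1\le k\le K_{max}$, let $\Theta_k\subset\mathbb R^{2k}$ be the set of parameters $\theta=(w_1,\dots,w_{k-1},\mu_1,\dots,\mu_k,\sigma^2)$ of the densities

$$p_\theta(y)=\sum_{j=1}^k\frac{w_j}{\sqrt{2\pi\sigma^2}}\exp\left[-\frac{(y-\mu_j)^2}{2\sigma^2}\right].$$

Here $w_j\ge0$, $\sum_{j=1}^k w_j=1$, $\mu_-\le\mu_1\le\dots\le\mu_k\le\mu_+$ and $0<\sigma_-^2\le\sigma^2\le\sigma_+^2$, with fixed bounds. The compact cover $\Theta$ is the disjoint union of the $\Theta_k$.

The data $Y_1,\dots,Y_N$ are *i.i.d.* with density $p_0=p_{\theta_0}$, where $\theta_0$ is a fixed interior point of $\Theta_r$ and $r<K_{max}$. We write

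$$p_0(y)=\sum_{c=1}^r\omega_c\,\phi(y-a_c),$$

where $\phi$ is the $N(0,\sigma_*^2)$ density.

The base points $\theta_1,\dots,\theta_n$ are *i.i.d.* and independent of the data. Their distribution $Q$ has a constant density $\nu_k>0$ on each $\Theta_k$. Put

$$\ell(\theta)=\sum_{i=1}^N\log\frac{p_\theta(Y_i)}{p_0(Y_i)},\qquad F(\theta)=\ell(\theta)+\psi(\theta),$$

where the fixed function $\psi$ is continuous on each $\Theta_k$ and does not depend on the weights. The estimate $\hat K$ is the index $k$ of the set $\Theta_k$ containing the base point with the largest value of $F$. Division by $p_0$ does not affect $\hat K$. Ties have probability zero, because the log ratio of two different mixtures is a nonconstant analytic function.

The choice $\psi=0$ gives the approximate maximum likelihood estimate. The log prior of Wang and Fu (2007), with their uniform prior on the weights and fixed hyper-parameters, gives the approximate joint posterior mode. These assumptions are in force throughout the paper.

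The results depend on the directions $h_c$ in which $p_0$ moves when a component is split.

* If $r\ge2$, let $q=2$, $J=\pi$ and $h_c(y)=\omega_c\phi''(y-a_c)/(2p_0(y))$ for $c=1,\dots,r$.
* If $r=1$, let $q=3$, $J=2^{-1/3}3^{-1/2}\pi$ and $h_1(y)=-h_2(y)=-\phi'''(y-a_1)/(6p_0(y))$. In formulas indexed by directions, $c$ then runs over $1,2$, with $\omega_2=\omega_1=1$ and $a_2=a_1$.

In both cases set

$$\delta=\frac1{2q},\qquad\lambda=r+\delta .$$

Let $S$ be the score vector of the model $\Theta_r$ at $\theta_0$, and let $\mathcal I$ be its covariance matrix. Let $\tilde h_c$ be the residual of $h_c$ after projection on the coordinates of $S$ in $L^2(p_0)$, and put $b_c=\|\tilde h_c\|$. Derivatives of $\phi$ at distinct shifts are linearly independent, as their Fourier transforms show. Hence $\mathcal I$ is nonsingular and $b_c>0$.

Let $(Z_c)$ be jointly normal with mean zero and the same covariances as $(\tilde h_c/b_c)$. The sum $\sum_c h_c$ is the score for $\sigma^2$ if $r\ge2$, and is zero if $r=1$. Therefore

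$$\sum_c b_cZ_c=0. \tag{2.1}$$

Let $\Delta_c=\psi(\theta^{(c)})-\psi(\theta_0)$, where $\theta^{(c)}\in\Theta_{r+1}$ represents $p_0$ with the mean $a_c$ listed twice. Finally, define

$$A_0=\frac{\nu_r\pi^r}{r!\sqrt{\det\mathcal I}},\qquad A_c=\frac{\nu_{r+1}\pi^r}{r!\sqrt{\det\mathcal I}}\,\frac{\omega_cJ}{b_c^{2\delta}},$$

and the random function

$$\Lambda(y)=\sum_cA_c\int_0^\infty\left(y+2\Delta_c+2uZ_c-u^2\right)_+^r\,d(u^{2\delta}),\qquad y\ge0. \tag{2.2}$$

## 3 The Error Probability

The mechanism is as follows. A base point falls within Hellinger distance $\varepsilon$ of $p_0$ with probability of order $\varepsilon^{2r}$ in the true model, but only of order $\varepsilon^{2\lambda}$ in the other models. The true model is therefore searched more finely. This advantage ends when the larger model also has points within the noise level $N^{-1/2}$.

In the statements below, $N\to\infty$ and $n=n_N$.

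**Theorem 1** *Suppose $n\to\infty$ and $n=O(N^\lambda)$. Let $\mathcal E$ be a standard exponential variable independent of $(Z_c)$. Then*

$$P(\hat K\ne r)\sim E\left[1-\exp\left\{-\frac n{N^\lambda}\,\Lambda\!\left(N\Big(\frac{\mathcal E}{A_0n}\Big)^{1/r}\right)\right\}\right], \tag{3.1}$$

*and both sides are of exact order $n^{-\delta/r}+nN^{-\lambda}$. In particular, if $n/N^\lambda\to\kappa\in(0,\infty)$, then $P(\hat K=r)\to Ee^{-\kappa\Lambda(0)}$.*

For larger $n$, the relevant quantity is

$$p_*=P(\Lambda(0)=0)=P\Big(\max_c\,[(Z_c)_+^2+2\Delta_c]\le0\Big).$$

Always $p_*<1$. If $\psi=0$, then $p_*=0$, because (2.1) forces some $Z_c$ to be positive almost surely.

**Theorem 2** *If $n/N^\lambda\to\infty$, then $\limsup P(\hat K\le r)\le p_*$. In particular, if $\psi=0$, then $P(\hat K>r)\to1$.*

Together, the theorems give the best performance attainable by choosing $n$.

**Corollary 1** *(a) $P(\hat K=r)\to1$ if and only if $n\to\infty$ and $n=o(N^\lambda)$.*

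*(b) The smallest error probability satisfies*

$$\lim_{N\to\infty}N^\delta\inf_{n\ge1}P(\hat K\ne r)=\min_{\tau>0}\ \tau\,E\Lambda\!\left(\Big(\frac{\mathcal E}{A_0\tau}\Big)^{1/r}\right)\in(0,\infty).$$

*The error probability is $O(N^{-\delta})$ if and only if $n\asymp N^r$.*

Since $\lambda\ge7/6$, the choice $n=N$ is consistent for every $r<K_{max}$, without any penalty.

**Example 1** Let the data be normal and let $\psi=0$. Then $\det\mathcal I=1/(2\sigma_*^6)$ and $b_1=b_2=1/(\sqrt6\,\sigma_*^3)$. If $n\sim\kappa N^{7/6}$, evaluation of (2.2) gives

$$P(\hat K=1)\to E\exp\left(-\frac{6^{2/3}\pi^2}{7}\,\kappa\,\nu_2\,\sigma_*^4\,|Z|^{7/3}\right),$$

where $Z$ is standard normal. With $N$ base points the estimate is asymptotically correct. With $N^2$ base points it is asymptotically wrong.

**Example 2** Let $r=3$ and $K_{max}=4$, as in the simulation of Wang and Fu (2007). The threshold is $N^{13/4}$, and below it the error has order $n^{-1/12}+nN^{-13/4}$. Its smallest order is $N^{-1/4}$, attained for $n\asymp N^3$. They used $N=200$ and $n=4\times10^6=N^3/2$. This comparison is only indicative, since our results are asymptotic and their cover was tuned to the data.

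## 4 Posterior Accuracy and Adaptive Procedures

The same base points are also used to compute the posterior, and in practice the cover is adjusted after inspecting histograms. One may therefore ask whether some implementation gives both an accurate posterior and a consistent approximate mode.

Fix a prior density $\rho$ on $\Theta_{r+1}$ that is bounded away from zero and infinity. Let $\Pi_N$ be the posterior distribution on $\Theta_{r+1}$. Up to a common factor, the marginal likelihood of this model and its unbiased estimate are

$$m_N=\int_{\Theta_{r+1}}e^{\ell(\theta)}\rho(\theta)\,d\theta,\qquad\hat m_N=\frac1{n\nu_{r+1}}\sum_{\theta_i\in\Theta_{r+1}}e^{\ell(\theta_i)}\rho(\theta_i).$$

**Theorem 3** *(a) For the base points of Section 2, $\hat m_N/m_N=O_P(nN^{-\lambda})$. Hence $\hat m_N/m_N\to0$ in probability whenever $\hat K$ is consistent.*

*(b) Let $\mathcal S_N\subset\Theta$ be any nonempty finite random set, depending on the data in any way, and let $\tilde K$ be the order of a maximizer of $F$ over $\mathcal S_N$. Suppose that a random measure $\hat\Pi_N$ carried by $\mathcal S_N\cap\Theta_{r+1}$ satisfies*

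$$\sup_z\big|\hat\Pi_N(F>z)-\Pi_N(F>z)\big|\to0\quad\text{in probability.} \tag{4.1}$$

*Then $\limsup P(\tilde K\le r)\le p_*$. Thus $\tilde K$ is inconsistent, and $P(\tilde K>r)\to1$ if $\psi=0$.*

Condition (4.1) asks only that the contours of $F$ receive the right posterior probabilities within the model with $r+1$ components. Part (b) allows deterministic designs, nonuniform proposals and any number of rounds of visualization.

## 5 Conclusions and Discussion

For normal mixtures with a common variance and a fixed cover, the best uniform base point gives a consistent estimate of the order over an explicit range of $n$. The unpenalized estimate of Wang and Fu (2007) thus has a justification, but one that depends on the search being incomplete. Its error cannot be reduced below order $N^{-1/4}$, or $N^{-1/6}$ for a single component. This lower bound concerns this estimate, and not other estimates of the order.

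Wang and Fu also asked how to interpret their computed posterior probability of four components in the genetic data. Theorem 3 suggests caution. Asymptotically, a value of $n$ that makes the approximate mode reliable is too small to estimate the marginal likelihood of the next model. The two tasks call for separate sets of base points.

We have not determined the error rate for nonuniform or low discrepancy designs, data-dependent covers or data-dependent hyper-parameters.

## A Two Lemmas

The letter $C$ denotes positive constants that do not depend on $n$, $N$ or the small parameters $\varepsilon,\eta$. Put

$$H^2(\theta)=1-\int\sqrt{p_\theta p_0},\qquad\Theta'=\Theta\setminus\Theta_r .$$

We use one chart on $\Theta_{r+1}$ for each direction $c$. If $r\ge2$, write the weights of components $c$ and $c+1$ as $\bar w_cw$ and $\bar w_c(1-w)$. Write their means as $\bar\mu_c-(1-w)D$ and $\bar\mu_c+wD$, with $D\ge0$. Let $\bar\theta\in\mathbb R^{2r}$ be obtained by replacing the pair with the single component $(\bar w_c,\bar\mu_c)$, and put $\beta(w)=w(1-w)$.

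If $r=1$, merge the two components in the same way, but take the total variance $\sigma^2+w(1-w)D^2$ as the variance coordinate of $\bar\theta$. Put $\beta(w)=w(1-w)|2w-1|$. Chart 1 is the part $w>1/2$ and chart 2 is the part $w\le1/2$.

In both cases let $x=\beta(w)D^q$. This is the variance of the pair of means if $r\ge2$, and the absolute third cumulant of $p_\theta$ if $r=1$. In each chart, Lebesgue measure is $\bar w_c\,d\bar\theta\,dw\,dD$. A beta integral gives $\int\beta^{-1/q}dw=J$ over the range of $w$ in the chart, so

$$\text{the }(w,D)\text{-measure of }\{x\le z\}\text{ is }Jz^{2\delta}. \tag{A.1}$$

For $L>0$ and small $\varepsilon$, define

$$B_0(L)=\{\theta\in\Theta_r:|\theta-\theta_0|\le L\varepsilon\},$$

$$B_c(L)=\{\theta\text{ in chart }c:|\bar\theta-\theta_0|\le L\varepsilon,\ D\le L\varepsilon^{1/q}\}.$$

For small $\varepsilon$ these sets are disjoint and are not cut by the bounds of the cover. Let $B(L)=\bigcup_{c\ge1}B_c(L)$.

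**Lemma 1** *For all $\eta>0$,*

$$Q(\theta\in\Theta':H\le\eta)\le C\eta^{2\lambda}. \tag{A.2}$$

*Moreover, for every $L$,*

$$\lim_{L'\to\infty}\limsup_{\varepsilon\to0}\ \varepsilon^{-2\lambda}\,Q\big(\theta\in\Theta'\setminus B(L'):H\le L\varepsilon\big)=0. \tag{A.3}$$

*Proof.* We compare moments, in the manner of Lindsay (1989) and Wu and Yang (2020). Let $G$ and $G_0$ be the mixing distributions of the means under $\theta$ and $\theta_0$. Finite normal mixtures are identifiable (Teicher 1963). By compactness, $H$ is bounded away from zero on $\Theta_k$ for $k<r$. For the same reason, $H\to0$ implies that $\sigma^2\to\sigma_*^2$ and $G\to G_0$ weakly. It suffices to consider small $H$.

Below, $f$ is a polynomial of degree at most $3r+1$ with bounded coefficients. By the Cauchy–Schwarz inequality,

$$\Big|\int f\,(p_\theta-p_0)\Big|\le CH. \tag{A.4}$$

Let $\mathcal K_tf=\sum_j(t/2)^jf^{(2j)}/j!$ for real $t$. Then $\mathcal K_t\mathcal K_{t'}=\mathcal K_{t+t'}$, and $\mathcal K_tf(a)=Ef(a+\sqrt tZ)$ for $t\ge0$ and standard normal $Z$. Divide the line into $r$ cells according to the nearest $a_c$, and let $d(y)=\min_c|y-a_c|$.

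*Step 1: $k=r+1$.* We claim that, in some chart,

$$|\bar\theta-\theta_0|+x\le CH. \tag{A.5}$$

For $r=1$ this follows from (A.4) applied to the first three moments.

Let $r\ge2$ and $t=\sigma_*^2-\sigma^2$. Applying (A.4) to $\mathcal K_{-\sigma^2}f$ gives

$$\Big|\int f\,dG-\sum_c\omega_c\mathcal K_tf(a_c)\Big|\le CH. \tag{A.6}$$

Every cell contains a mean. Hence one cell contains two means, and some cell $c'$ contains exactly one, say $\mu$.

If $t>0$, take $f(y)=\prod_j(y-\mu_j)^2$, for which $\int f\,dG=0$. Near $a_{c'}$ we have $f(y)\ge(y-\mu)^2/C$. Also

$$E\big[(a_{c'}-\mu+\sqrt tZ)^2;\,|Z|\le1\big]\ge tE[Z^2;|Z|\le1].$$

Thus (A.6) gives $t\le CH$.

If $t<0$, take $f_0(y)=\prod_c(y-a_c)^2$. Then $\int f_0\,dG\ge0$, while the sum in (A.6) equals $\frac t2\sum_c\omega_cf_0''(a_c)+O(t^2)$, with every $f_0''(a_c)>0$. Again $|t|\le CH$.

It follows that $|\int f\,d(G-G_0)|\le CH$. The choice $f=f_0$ gives $\int d(y)^2\,G(dy)\le CH$. By Hermite interpolation at the $a_c$, the indicator of cell $c$ and its product with $y-a_c$ each agree with a polynomial of degree at most $2r-1$, up to $Cd(y)^2$ on $[\mu_-,\mu_+]$. So the mass and mean of each cell are within $CH$ of $\omega_c$ and $a_c$, and its variance is at most $CH$. This proves (A.5).

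Now (A.1) and (A.5) give (A.2) on $\Theta_{r+1}$. If $H\le L\varepsilon$, $L'\ge CL$ and $\theta\notin B(L')$, then (A.5) forces $\beta(w)\le CL/L'^q$. The volume of such points is at most

$$C(L\varepsilon)^{2\lambda}\int_{\{\beta\le CL/L'^q\}}\beta^{-1/q}\,dw.$$

This gives (A.3) on $\Theta_{r+1}$.

It remains to show that $\{H\le\eta\}$ has volume $o(\eta^{2\lambda})$ in $\Theta_k$ for $k\ge r+2$. For this purpose we may drop the ordering of the means and relabel the components.

*Step 2: $r=1$, $k\ge3$.* Use as coordinates the mean and variance of $p_\theta$, the weights, and $D_j=\mu_j-\mu_1$ for $j\ge2$. The Jacobian is one. The mean and variance lie in intervals of length $C\eta$.

The third cumulant is $O(\eta)$, and is a cubic in $D_2$ with leading coefficient $\pm\beta(w_2)$. Factoring the cubic shows that, given the other coordinates, $D_2$ lies in a set of length at most $C(\eta/\beta(w_2))^{1/3}$. Finally, $w_1w_3D_3^2\le\operatorname{Var}(G)=o(1)$ uniformly as $\eta\to0$. Since $\beta^{-1/3}$ is integrable, dominated convergence gives volume $o(\eta^{7/3})$.

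*Step 3: $r\ge2$, $k\ge r+2$.* We use the following fact. Let $\Phi:\mathbb R^p\to\mathbb R^m$ be a polynomial map of bounded degree. Suppose that on a Borel set it stays in a ball of radius $C\eta$ and has $p$-dimensional Jacobian at least $j>0$. Then

$$\text{the set has volume at most }C\eta^p/j. \tag{A.7}$$

Indeed, by the Cauchy–Binet formula the set splits into boundedly many parts, on each of which a fixed $p\times p$ minor is at least $j/C$ in absolute value. By Bézout's theorem, the corresponding map into $\mathbb R^p$ has boundedly many nonsingular preimages of any point. The change of variables formula gives (A.7).

Relabel so that, for $c\le r$, component $c$ is the heaviest in cell $c$. Then $w_c\ge1/C$ and $\mu_c=a_c+o(1)$. Let $\mu_k$ lie in cell $e$, and put $D=\mu_k-\mu_e$, so that $w_kD=o(1)$. There are finitely many such cases.

Fix $w_{r+1},\dots,w_k$ and $\mu_{r+1},\dots,\mu_{k-1}$. Let $\Phi$ be the vector of the first $3r+1$ moments of $p_\theta$, as a function of the remaining variables $w_1,\dots,w_{r-1},\mu_1,\dots,\mu_r,\sigma^2,D$. We regard its partial derivatives as functionals on polynomials. After the boundedly invertible substitution $\mathcal K_{\sigma^2}$, they are

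$$f(\mu_c)-f(\mu_r),\qquad w_cf'(\mu_c)+1_{\{c=e\}}w_kf'(\mu_k),\qquad\tfrac12\int f''dG,\qquad w_kf'(\mu_k).$$

As $\eta\to0$, the first $2r$ of these approach, up to factors bounded above and below,

$$f(a_c)-f(a_r)\ \ (c<r),\qquad f'(a_c)\ \ (c\le r),\qquad\sum_c\omega_cf''(a_c).$$

In the full system, column operations remove the term $1_{\{c=e\}}w_kf'(\mu_k)$ and replace the last functional by $w_kD$ times $[f'(\mu_k)-f'(\mu_e)]/D$. Every limit of this quotient is either $f''(a_e)$ or a divided difference of $f'$ at $a_e$ and a point different from all $a_c$.

By Hermite interpolation, and because $r\ge2$, the $2r+1$ limiting functionals are linearly independent. By compactness, for small $\eta$ the Jacobian in the first $2r$ variables is at least $1/C$, and the Jacobian in all $2r+1$ variables is at least $w_k|D|/C$.

Where $|D|\le(\eta/w_k)^{1/2}$, apply (A.7) with $p=2r$ for each $D$. Elsewhere apply it with $p=2r+1$. Each part has volume at most $C\eta^{2r+1/2}w_k^{-1/2}$. The fixed variables must satisfy $w_{r+1}d(\mu_{r+1})=o(1)$. Integrating over them and using dominated convergence gives $o(\eta^{2r+1/2})$. ∎

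Let $\mathbb G_Ng=N^{-1/2}\sum_i[g(Y_i)-Eg(Y_1)]$. On $B_c(L)$ put $g_\theta=(\bar\theta-\theta_0)^TS+xh_c$. On $B_0(L)$ put $g_\theta=(\theta-\theta_0)^TS$.

**Lemma 2** *If $\varepsilon\to0$ and $N\varepsilon^2\ge1$, then, uniformly on $B_0(L)\cup B(L)$,*

$$\ell(\theta)=\sqrt N\,\mathbb G_Ng_\theta-\tfrac N2\|g_\theta\|^2+o_P(N\varepsilon^2).$$

*Proof.* The case of $B_0(L)$ corresponds to $D=0$. Near $(\bar\theta,D)=(\theta_0,0)$, each derivative in $(\bar\theta,D)$ of a summand of $p_\theta(y)$ is that summand times a polynomial in $y$. The coefficients are bounded uniformly in $w$. Hence all such derivatives of $l_\theta=\log(p_\theta/p_0)$ grow at most polynomially in $y$.

At $\bar\theta=\theta_0$, the expansion of $p_\theta/p_0-1$ in powers of $D$ begins with $\beta(w)D^qh_c$. For $r=1$, the term in $D^2$ is cancelled by our choice of variance coordinate. Taylor expansion to order $2q$, whose coefficients are polynomials in $w$, therefore gives

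$$l_\theta(y)=g_\theta(y)+\sum_je_j(\theta)f_j(y)+O\big(\varepsilon^{2+1/q}(1+|y|)^C\big).$$

The sum is finite, the $f_j$ are fixed functions of polynomial growth, and $e_j(\theta)=o(\varepsilon)$ uniformly. Since $\sqrt N\varepsilon\le N\varepsilon^2$, it follows that

$$\ell-E\ell=\sqrt N\,\mathbb G_Ng_\theta+o_P(N\varepsilon^2)$$

uniformly. Also $Ee^{l_\theta}=1$ and $E[|l_\theta|^3(1+e^{l_\theta})]=O(\varepsilon^3)$. Expanding the exponential gives $El_\theta=-\frac12\|g_\theta\|^2+o(\varepsilon^2)$. ∎

## B Proof of Theorem 1

Put $\varepsilon=\max(N^{-1/2},n^{-1/(2r)})$ and

$$s_N=(N\varepsilon^2)^{-1/2},\qquad\tau_N=n\varepsilon^{2r},\qquad\kappa_N=n\varepsilon^{2\lambda}=\max(nN^{-\lambda},n^{-\delta/r}).$$

It suffices to argue along subsequences on which these converge to $s\in[0,1]$, $\tau\in[1,\infty]$ and $\kappa\in[0,\infty)$. If $s=0$, then $\tau=1$.

Let $\xi_N=\mathbb G_N(\mathcal I^{-1/2}S)$ and $Z_{N,c}=\mathbb G_N(\tilde h_c/b_c)$. These converge jointly in distribution to $(\xi,(Z_c))$, where $\xi$ is a standard normal vector. On $B_c(L)$, write

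$$g_\theta/\varepsilon=v^T\mathcal I^{-1/2}S+u\,\tilde h_c/b_c .$$

Here $u=b_cx/\varepsilon$, and $v$ is $\mathcal I^{1/2}(\bar\theta-\theta_0)/\varepsilon$ plus a fixed vector times $u$. Lemma 2 gives, uniformly,

$$\frac{2[F(\theta)-\psi(\theta_0)]}{N\varepsilon^2}=s^2|\xi_N|^2-|v-s\xi_N|^2+2s^2\Delta_c+2suZ_{N,c}-u^2+o_P(1). \tag{B.1}$$

On $B_0(L)$ the same holds with $u=0$ and without the term $2s^2\Delta_c$.

Let $M$ be the largest value of $F$ at a base point in $\Theta_r$, with $M=-\infty$ if there is none. The main quantity is

$$X=Q(\theta\in\Theta':F(\theta)>M).$$

*Step 1: the best point in the true model.* With probability tending to one,

$$\ell(\theta)\le C\sqrt N|\xi_N|\,|\theta-\theta_0|-N|\theta-\theta_0|^2/C\quad\text{for all }\theta\in\Theta_r. \tag{B.2}$$

Near $\theta_0$ this follows from Taylor's formula, the uniform law of large numbers for the Hessian, and the nonsingularity of $\mathcal I$. Away from $\theta_0$ it follows from identifiability and the uniform law of large numbers for $\ell/N$.

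Let $R_N$ be the minimum of $|\mathcal I^{1/2}(\theta_i-\theta_0)/\varepsilon-s\xi_N|^2$ over the base points in $\Theta_r$. For fixed $y>0$, the corresponding ellipsoid lies in $\Theta_r$ with probability tending to one, and then

$$P(R_N>y\mid Y_1,\dots,Y_N)=(1-A_0\varepsilon^{2r}y^r)^n .$$

Hence $R_N$ converges, jointly with $\xi_N$ and $(Z_{N,c})$, to $R=(\mathcal E/(A_0\tau))^{1/r}$. Here $\mathcal E$ is independent of the normal variables, and $R=0$ if $\tau=\infty$.

The point attaining $R_N$ is within $O_P(\varepsilon)$ of $\theta_0$, so (B.1) gives $M\ge-O_P(N\varepsilon^2)$. By (B.2), the point attaining $M$ is then also within $O_P(\varepsilon)$ of $\theta_0$. A second use of (B.1) yields

$$\frac{2[M-\psi(\theta_0)]}{N\varepsilon^2}=s^2|\xi_N|^2-R_N+o_P(1). \tag{B.3}$$

*Step 2: $X/\varepsilon^{2\lambda}$ is bounded in $L^2$.* For each $\theta$, independence and Markov's inequality give

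$$Ee^{\ell/2}=(1-H^2)^N\le e^{-NH^2},\qquad P(\ell>-NH^2)\le e^{-NH^2/2}. \tag{B.4}$$

Integrating (A.2) gives

$$\int_{\Theta'}e^{-NH^2/4}\,dQ\le CN^{-\lambda}\le C\varepsilon^{2\lambda}. \tag{B.5}$$

Define $T\ge0$ by $N\varepsilon^2T^2=(\|\psi\|_\infty-M)_+$. Then

$$F(\theta)>M\quad\text{implies}\quad H(\theta)\le T\varepsilon\ \text{ or }\ \ell(\theta)>-NH^2(\theta). \tag{B.6}$$

Consequently,

$$X\le C(T\varepsilon)^{2\lambda}+Q(\theta\in\Theta':\ell>-NH^2).$$

By Minkowski's integral inequality, (B.4) and (B.5), the last term has $L^2$ norm at most $C\varepsilon^{2\lambda}$.

To bound $T$, fix a small ball about $\theta_0$ in $\Theta_r$. It contains no base point with probability at most $e^{-n/C}$. This event is negligible, since $X\le1$ and $\varepsilon^{-4\lambda}\le n^{2\lambda/r}$.

On the complementary event, let $\zeta\varepsilon$ be the distance from $\theta_0$ to the nearest base point in the ball. Since $\tau_N\ge1$, the probability that this event occurs and $\zeta>z$ is at most $\exp(-z^{2r}/C)$. Taylor's formula at this base point gives

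$$T^2\le C+\zeta\,|\mathbb G_NS|+C\zeta^2\,\frac1N\sum_i(1+|Y_i|)^C .$$

All moments of the right side are bounded. This completes Step 2 and also shows that $T=O_P(1)$.

*Step 3: the limit of $X$.* We show that $X/\varepsilon^{2\lambda}$ converges in distribution to

$$\Lambda_s(R)=\sum_cA_c\int_0^\infty\big(R+2s^2\Delta_c+2suZ_c-u^2\big)_+^r\,d(u^{2\delta}).$$

On the event $T\le L$, (B.6) bounds the contribution of $\{H>L\varepsilon\}$ to $X$ by

$$Q(\theta\in\Theta':H>L\varepsilon,\ \ell>-NH^2).$$

By (B.4) and (B.5), this has mean at most $Ce^{-L^2/4}\varepsilon^{2\lambda}$. Let $X_{L'}=Q(\theta\in B(L'):F>M)$. Taking first $L$ and then $L'$ large, and using (A.3), we obtain

$$\lim_{L'\to\infty}\limsup_{N\to\infty}P(X-X_{L'}>\eta\,\varepsilon^{2\lambda})=0\quad\text{for every }\eta>0. \tag{B.7}$$

By (B.1) and (B.3), the inequality $F>M$ on $B_c(L')$ reads

$$|v-s\xi_N|^2<R_N+2s^2\Delta_c+2suZ_{N,c}-u^2+o_P(1), \tag{B.8}$$

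with a uniform error term. In the coordinates $((\bar\theta-\theta_0)/\varepsilon,\,w,\,D/\varepsilon^{1/q})$, the set $B_c(L')$ is fixed and bounded. On it, the density of $\varepsilon^{-2\lambda}Q$ tends uniformly to $\nu_{r+1}\omega_c$.

Spheres in $v$ are null sets. Hence the volume of the set (B.8), without its error term, is continuous in $(\xi_N,Z_{N,c},R_N)$, and the error term has no effect in the limit. So $X_{L'}/\varepsilon^{2\lambda}$ converges in distribution to the corresponding weighted sum of volumes at $(\xi,(Z_c),R)$.

As $L'\to\infty$, this sum increases to its unrestricted value. By (A.1), the limiting measure in the variables $(v,u)$ is

$$\nu_{r+1}\,\omega_c\,J\,b_c^{-2\delta}\,(\det\mathcal I)^{-1/2}\,dv\,d(u^{2\delta}).$$

A ball of squared radius $y$ in $\mathbb R^{2r}$ has volume $\pi^ry^r/r!$, so the unrestricted value is $\Lambda_s(R)$. Together with (B.7), this proves the claim.

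*Step 4: the error probability.* Let $n'$ be the number of base points in $\Theta'$. Given the data, $n'$ and the base points in $\Theta_r$, the probability that $\hat K\ne r$ is

$$1-\big(1-X/Q(\Theta')\big)^{n'}. \tag{B.9}$$

Put $\chi_\kappa(z)=(1-e^{-\kappa z})/\kappa$, with $\chi_0(z)=z$. We have $X\to0$ and $n'/(nQ(\Theta'))\to1$ in probability. Therefore (B.9), divided by $\kappa_N$, converges in distribution to $\chi_\kappa(\Lambda_s(R))$. It is at most $CX/\varepsilon^{2\lambda}$, and so is uniformly integrable by Step 2. Hence

$$P(\hat K\ne r)/\kappa_N\to E\chi_\kappa(\Lambda_s(R)). \tag{B.10}$$

This limit is finite. It is positive because $R>0$ when $s=0$, and $Z_1$ is unbounded above when $s>0$. This proves the assertion about the exact order.

Finally, $\Lambda_s(y)=s^{2\lambda}\Lambda(y/s^2)$ for $s>0$. The right side of (3.1), divided by $\kappa_N$, therefore equals

$$E\chi_{\kappa_N}\Big(\Lambda_{s_N}\big((\mathcal E/(A_0\tau_N))^{1/r}\big)\Big).$$

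The integrand is at most $C(1+\mathcal E^{1/r}+\sum_cZ_c^2)^\lambda$. By dominated convergence, this expectation has the same limit as (B.10). ∎

## C Proofs of the Remaining Results

**Proof of Theorem 2.** Let $M^*$ be the supremum of $F$ over $\Theta_1\cup\dots\cup\Theta_r$, and put

$$W_N=\{\theta\in\Theta_{r+1}:F(\theta)>M^*\}.$$

Take $\varepsilon=N^{-1/2}$. By the uniform law of large numbers, the supremum of $F$ over the models with $k<r$ tends to $-\infty$. By (B.1) and (B.2), relation (B.3) then holds for $M^*$, with $s=1$ and $R_N=0$. The corresponding $T$ is bounded, since $M^*\ge\psi(\theta_0)$.

Step 3 of Appendix B uses no other properties of $M$, and $B(L')\subset\Theta_{r+1}$. It therefore gives

$$N^\lambda Q(W_N)\to\Lambda(0)\quad\text{in distribution.} \tag{C.1}$$

The set $W_N$ depends only on the data, and any base point in it forces $\hat K>r$. Thus $P(\hat K\le r)\le Ee^{-nQ(W_N)}$. By (C.1), the upper limit is at most $Ee^{-\kappa\Lambda(0)}$ for every $\kappa>0$. Let $\kappa\to\infty$. ∎

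**Proof of Corollary 1.** (a) Sufficiency follows from Theorem 1. If $n$ is bounded along a subsequence, the error probability is at least $Q(\Theta')^n$, which stays away from zero. If $n/N^\lambda$ tends to a positive limit along a subsequence, finite or infinite, Theorem 1 or Theorem 2 excludes consistency.

(b) Let $\Psi(\tau)$ be the expression being minimized. It is finite and positive for every $\tau>0$. If $n\sim\tau N^r$, then (3.1) and dominated convergence give $N^\delta P(\hat K\ne r)\to\Psi(\tau)$. The upper limit of the scaled infimum is therefore at most $\inf\Psi$.

By (a) and the exact order in Theorem 1, the error probability is $O(N^{-\delta})$ precisely when $n\asymp N^r$. Choose $n_N$ whose error probability is within $o(N^{-\delta})$ of the infimum. Every subsequence has a further subsequence on which $n_N/N^r\to\tau\in(0,\infty)$. Along it, the scaled infimum tends to $\Psi(\tau)\ge\inf\Psi$. Hence the limit exists and equals $\inf\Psi$, and this infimum is attained. ∎

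**Proof of Theorem 3.** (a) Lemma 2 on $B_1(1)$, with $\varepsilon=N^{-1/2}$, gives $1/m_N=O_P(N^\lambda)$. By (B.4) and (B.5), the sum of $e^{\ell(\theta_i)/2}$ over the base points in $\Theta_{r+1}$ has mean at most $CnN^{-\lambda}$. Hence

$$\hat m_N\le\frac Cn\Big(\sum_{\theta_i\in\Theta_{r+1}}e^{\ell(\theta_i)/2}\Big)^2=O_P(nN^{-2\lambda}).$$

This proves the first assertion, and Corollary 1(a) gives the second.

(b) On $W_N$ we have $e^F\ge e^{M^*}$. On the rest of $\Theta_{r+1}$ we have $e^F\le e^{M^*/2}e^{F/2}$. Since $M^*\ge\psi(\theta_0)$, and $\psi$ and $\log\rho$ are bounded,

$$\frac{\Pi_N(W_N)}{1-\Pi_N(W_N)}\ge\frac{Q(W_N)}{C\int_{\Theta_{r+1}}e^{\ell/2}\,dQ}.$$

The denominator on the right is $O_P(N^{-\lambda})$ by (B.4) and (B.5). Thus (C.1) implies

$$\lim_{\eta\to0}\limsup_{N\to\infty}P\big(\Pi_N(W_N)\le\eta\big)\le P(\Lambda(0)=0)=p_*.$$

If $\tilde K\le r$, then $\mathcal S_N$ does not meet $W_N$, so $\hat\Pi_N(W_N)=0$. In that case $\Pi_N(W_N)$ is at most the supremum in (4.1), which tends to zero in probability. The result follows. ∎
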